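# Near-Optimal Sparse Alarms from Performatively Biased Regressions in Few Deployments

Claude

*Autonomous unpublished manuscript*

## Abstract

A Decision Support System (DSS) that successfully warns of a bad outcome makes that outcome rare in its own training data. Boeken, Zoeter and Mooij (2024) propose to remove this *performative bias* by estimating the risk in the absence of the DSS. We show that for a DSS that monitors a unit over time, this baseline risk can be the wrong target, and that the biased regressions suffice to find a near-optimal system. Our rule sends randomised alarms and multiplies their odds by a factor computed from the naively retrained model. We allow arbitrary hidden confounding and arbitrary, unrecorded responses of the agent. We assume that the outcome lies in $[0,1]$, that the causal model is the same in every epoch, and that the regressions are exact or uniformly accurate. Then no retraining step worsens the expected outcome. If there are $T$ monitoring times and $J$ types of alarm, and an optimal DSS sends at most $m$ further alarms in expectation from any history, the rule is $\delta$-optimal after $O(m\log(JT/\delta)\log^2(1/\delta))$ deployments. Greedy retraining on bias-corrected risks can need $T$ deployments even for $m=1$, and every rule that uses the regressions history by history can need $m$. For a single alarm with known effect, we also determine the exact worst-case regret of deterministic score-based rules that never withdraw an alarm: it is $1/(k+1)$ after $k$ retrainings.

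## 1 Introduction

An early-warning system in a hospital inspects each patient many times and is silent on most occasions. When it raises an alarm, a clinician responds, using information that the system never sees. The outcome is recorded, and sooner or later a new model is fitted to these records. That model describes the risk of a patient who is protected by the old one. The danger of this loop is well documented (Lenert et al., 2019; Liley et al., 2021).

Boeken et al. (2024) give a causal account of the problem. They distinguish the naively retrained predictor from the *baseline predictor*, which is the risk when the DSS is not deployed, and call the difference the *performative bias*. For a single decision with a known post-intervention risk, they show that the baseline predictor is optimal. They recover it after deployment through a *domain pivot*, which typically consists of the agent's action and its confounders. They also introduce the *retraining effect*, the change in the mean outcome caused by an update.

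These results leave open whether the ordinary cycle of deploying, regressing and redeploying can lead to the best DSS, and how many cycles that would take. The next example shows why one should not simply remove the bias when a unit is monitored over time.

**Example 1.** A patient is inspected at times $t=1,\dots,T$. Without an alarm the outcome is $Y=1$. A first alarm at time $t$ prompts an intervention that leaves risk $\varepsilon_t=1-t/T$, so it is best to wait until time $T$. Suppose that the DSS alarms whenever its prediction exceeds $\varepsilon_t$.

The baseline predictor equals 1 throughout. It triggers an alarm at $t=1$, and the risk is $1-1/T$ where it could have been 0.

Now suppose that the deployed DSS alarms only at time $T$. The naively retrained predictor equals 0 throughout, so its bias is as large as possible. At times $t<T$ this is useful: it says that the patient will be taken care of later. At time $T$, however, comparing it with the threshold switches off the one alarm that matters.

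The biased predictor thus contains information that the baseline predictor lacks. We keep the naive regression and change the way it is turned into alarms.

**Contributions.** We model a monitoring DSS that interacts with an unknown agent under hidden confounding, and define a multiplicative update of the odds of an alarm. Our main result, Theorem 1, assumes exact regressions and a causal model that is fixed over epochs. It shows that every retraining effect is non-positive. If an optimal DSS needs at most $m$ further alarms in expectation, the rule reaches any accuracy in a number of epochs that is linear in $m$, logarithmic in the horizon and polylogarithmic in the inverse accuracy. Putting a price on alarms makes this sparsity automatic (Corollary 1). Theorem 2 shows that no local rule can improve the dependence on $m$ by more than logarithmic factors. Theorem 3 allows uniform regression errors of order $\delta/(m\log(JT/\delta))$. Theorem 4 treats a single alarm of known effect when alarms may be neither randomised nor withdrawn.

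### 1.1 Related work

Repeated retraining converges to a *performatively stable* model under convexity, smoothness and weak feedback (Perdomo et al., 2020). Recent work obtains stability under strong feedback (Farina and Perdomo, 2026a,b; Hardt, 2026). Stability means that a model fits the data it induces, whereas we seek the best attainable outcome. Kim and Perdomo (2023) obtain optimal decisions under outcome performativity from randomised data, for one decision per unit.

Mathematically, our rule is a policy improvement method. For optimal stopping, the policy iteration of Kolodko and Schoenmakers (2006) is exact after as many steps as there are time points; see also Bender et al. (2016). For general decision processes, the bounds for natural policy gradient and policy mirror descent grow at least linearly with the effective horizon (Agarwal et al., 2021; Xiao, 2022; Johnson et al., 2023). To our knowledge, Theorem 1 is the first bound for policy improvement in which the number of interventions replaces the horizon, up to logarithmic factors.

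Dual methods for optimal stopping also avoid the horizon. Chen and Goldberg (2018) obtain error $1/(k+1)$ from $k$ levels of conditional expectations; see AmaniHamedani et al. (2026) for recent developments. These methods average pathwise optima over trajectories that are not interrupted by an alarm. We only regress the outcome observed under the deployed system, and we allow repeated alarms that change the trajectory. Appendix A credits the tools that we take from online learning.

## 2 Causal modelling of monitoring systems

A unit is monitored at times $t=1,\dots,T$. At time $t$ the DSS sees features $X_t$ and sends a message $M_t\in\{0,1,\dots,J\}$. Message 0 is silence, and the others are *alarms*. The history of the unit is $H_t=(X_1,M_1,\dots,M_{t-1},X_t)$. As in Boeken et al. (2024), the deployment indicator $D\in\{0,1\}$ and the parameter $\Theta$ are input variables. The structural causal model is

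$$
\begin{gathered}
S_1=f_1(E_1),\qquad X_t=f_{X,t}(S_t),\qquad M_t=D\cdot f_{M,t}(H_t,\Theta,E_t'),\\
S_{t+1}=f_{t+1}(S_t,M_t,E_{t+1}),\qquad Y=f_Y(S_{T+1})\in[0,1].
\end{gathered}\tag{1}
$$

The state spaces are standard Borel, the functions are measurable, and the exogenous variables are independent. Lower values of $Y$ are better.

The state $S_t$ is hidden. It can contain the condition of the unit, the private information of the agent, the agent's actions and the agent's memory of earlier alarms for this unit. The model therefore allows for hidden confounding, ignored alarms and harmful responses. It requires that the DSS acts only through its messages, so a silent DSS has the same effect as an absent one. Units are drawn from the same model in each epoch $k=0,1,\dots$, with $\Theta=\theta_k$.

We identify $\theta$ with the kernel $\pi_\theta(a\mid h)$ of the message given the history, and allow all kernels. Put $H_{T+1}=(H_T,M_T,Y)$. The law under $\theta$ has density $\prod_t (J+1)\pi_\theta(M_t\mid H_t)$ with respect to the law under uniformly random messages. Hence the conditional law of $H_{t+1}$ given $(H_t,M_t)$ has a version that does not depend on $\theta$. We fix such versions, which gives a meaning to statements about every history. We write $\mathbb E_\theta$ for expectation under $\mathrm{do}(D=1,\Theta=\theta)$.

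### 2.1 Application A: Evaluation

We use the two metrics of Boeken et al. (2024), together with the distance to the best DSS.

**Definition 1 (Deployment effect, retraining effect, regret).** These are, respectively,

$$
\tau(\theta)=\mathbb E_\theta[Y]-\mathbb E[Y\mid \mathrm{do}(D=0)],\qquad
\rho(\theta',\theta)=\mathbb E_{\theta'}[Y]-\mathbb E_\theta[Y],\qquad
\tau(\theta)-\min_{\theta'}\tau(\theta').
$$

The lowest attainable risk $V(h)$ at a history $h$ is given by backward induction:

$$
V(H_{T+1})=Y,\qquad Q^*(h,a)=\mathbb E[V(H_{t+1})\mid H_t=h,M_t=a],\qquad V(h)=\min_a Q^*(h,a).
$$

Our structural assumption is that an optimal system is mostly silent.

**Assumption 1 (Sparse alarms).** For a known $m\in[1,T]$, some DSS attains $V$ at every history and, from every history, sends at most $m$ further alarms in expectation.

An important case is the *single-alarm model*, where $J=1$ and messages after the first alarm have no effect. It satisfies Assumption 1 with $m=1$. The risk $\varepsilon(h)$ after a first alarm at $h$ does not depend on $\theta$. With $T=1$ and known $\varepsilon$, this is the setting in which Boeken et al. prove the baseline predictor optimal.

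### 2.2 Application B: Retraining

**Definition 2 (Naive predictor and apparent gain).** The *naive predictor* is $\hat Y_\theta(h)=\mathbb E_\theta[Y\mid H_t=h]$. Including the current message in the regression gives $Q_\theta(h,a)=\mathbb E_\theta[Y\mid H_t=h,M_t=a]$. The *apparent gain* of message $a$ is

$$
g_\theta(h,a)=\hat Y_\theta(h)-Q_\theta(h,a).
$$

We abbreviate the subscript $\theta_k$ to $k$. These regressions involve only the outcome and the log of the DSS. In a single-alarm model with known $\varepsilon$, the apparent gain of a first alarm is $\hat Y_k(h)-\varepsilon(h)$, so the naive predictor is all that has to be fitted.

There are two natural ways to correct $\hat Y_k$. One removes the effect of all alarms, which gives the baseline predictor. The other removes only the effect of the present message, which gives $Q_k(h,0)$. Thresholding the latter is policy iteration (Howard, 1960). Both can perform poorly even when they are known exactly.

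**Proposition 1.** *Let $T\ge2$.*

1. *There is a single-alarm model in which alarming when the baseline predictor exceeds $\varepsilon$ has regret $1-1/T$.*
2. *Let $\theta_0$ be silent, and let $\theta_{k+1}$ alarm at $h$ exactly when $Q_k(h,0)>\varepsilon(h)$. There is a single-alarm model in which $\theta_k$ has regret above $1/2$ for every $k<T$.*

### 2.3 Performative bias as a learning signal

We parametrise the DSS by the odds $o_k(h,a)$ of alarm $a\ge1$ against silence:

$$
\pi_k(a\mid h)=\frac{o_k(h,a)}{1+O_k(h)},\qquad \pi_k(0\mid h)=\frac1{1+O_k(h)},\qquad O_k(h)=\sum_{a\ge1}o_k(h,a).
$$

**Definition 3 (Odds retraining).** For a target accuracy $\delta\in(0,1)$ and $m\in[1,T]$, set

$$
\ell=\log\frac{20JT}{\delta},\qquad r=\log\frac3\delta,\qquad \omega=e^{-\ell},\qquad
\alpha=\frac1{180\,m\ell r},\qquad \beta_k=\frac{(1+\alpha)^k}{30r}.
$$

Start from $o_0\equiv\omega$. After deploying $\theta_k$, regress the observed outcome on the log and put

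$$
o_{k+1}(h,a)=\max\bigl\{\omega,\ o_k(h,a)\,\bigl(1+\beta_k\,g_k(h,a)\bigr)\bigr\},\qquad a\ge1. \tag{2}
$$

To run $\theta_k$ on a new unit, one evaluates the $k$ stored regression models at the current history and applies (2).

Since $\hat Y_k(h)$ is the $\pi_k$-average of $Q_k(h,\cdot)$, we have

$$
\sum_{a\ge1}o_k(h,a)\,g_k(h,a)=Q_k(h,0)-\hat Y_k(h)=-g_k(h,0). \tag{3}
$$

For $T=J=1$, the quantity $g_k(h,0)$ is exactly the performative bias. Apart from the floor $\omega$, rule (2) then subtracts $\beta_k$ times the performative bias from the odds. The more the naive model understates the baseline risk, the more the alarm is reinforced.

**Theorem 1.** *Run odds retraining with exact regressions in any model of the form (1).*

1. *For every $k$ and $h$ we have $\hat Y_{k+1}(h)\le\hat Y_k(h)$. In every epoch, $\rho(\theta_{k+1},\theta_k)\le0$ and $\tau(\theta_k)\le\delta/20$.*
2. *Under Assumption 1, for every $k$ and $h$,*
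$$
0\le \hat Y_k(h)-V(h)\le\max\{\delta,\ 3(1+\alpha)^{-k}\}.
$$
*In particular, $\theta_k$ has regret at most $\delta$ whenever*
$$
k\ \ge\ 200\,m\,\log\frac{20JT}{\delta}\,\log^2\frac3\delta .
$$

The bound does not depend on the feature space, the amount of confounding or the strength of the performative effect. It concerns the most recently deployed system and holds at each history. It also identifies what the naive predictor learns: it approaches the lowest attainable risk $V$.

The proof follows an optimal DSS along a trajectory and compares its messages with ours. At the many times when it is silent, (3) makes the weighted sum of our disadvantages over the epochs telescope, leaving a negligible term. At the few times when it alarms, that sum is of order $\ell$, because the log-odds stay in an interval of length $3\ell$. Both estimates remain valid under geometrically growing step sizes, because the error shrinks at the same rate and decreases monotonically.

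If alarms are costly, Assumption 1 comes for free. Let $N$ be the total number of alarms sent for a unit.

**Corollary 1.** *Consider any model of the form (1) and a price $c\in(0,1]$. Run odds retraining with exact regressions of the outcome $(Y+cN)/3$, accuracy $\delta/3$ and $m=\min\{T,1/c\}$. Then $\mathbb E_k[Y+cN]$ is non-increasing in $k$. It is within $\delta$ of its minimum over all DSSs once $k\ge 200\,c^{-1}\log(60JT/\delta)\log^2(9/\delta)$.*

### 2.4 The number of alarms is a lower bound

Call a retraining rule *local* if, at a history $h$ of time $t$, the distribution $\pi_k(\cdot\mid h)$ is a fixed function of $k$, $t$ and the numbers $Q_j(h,a)$ for $j<k$ and $0\le a\le J$. The function may depend on $T,J,m$ and $\delta$. Odds retraining is local, as are policy iteration and natural policy gradient with preset step sizes. Local rules may use the corrected risk $Q_j(h,0)$.

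**Theorem 2.** *Let $m$ be a positive integer, $J=1$ and $T=m^2$. For every local rule there is a model satisfying Assumption 1 in which $\theta_k$ has regret above $1/e$ for every $k<m$.*

On these models, Theorem 1 reaches any fixed accuracy in $O(m\log(2m))$ epochs. In the worst case over such models, access to the corrected risk can therefore save a local rule at most a logarithmic factor.

## 3 Estimation

In practice the regressions are estimated. Suppose that the estimates of $\hat Y_k(h)$ and of $Q_k(h,a)$, $a\ge1$, have error at most $\zeta$ at every history. Let $\hat g_k$ be their difference. In (2) we replace $g_k$ by the shrunken estimate

$$
\tilde g_k=\operatorname{sign}(\hat g_k)\,\bigl(|\hat g_k|-2\zeta\bigr)^+ . \tag{4}
$$

The odds then move only where the sign of the apparent gain is certain. We continue to write $\hat Y_k$ for the true regression under the deployed system.

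**Theorem 3.** *Suppose that the regression errors are uniformly at most $\zeta$ in every epoch, and use (4). Then part 1 of Theorem 1 holds for every $\zeta$. Under Assumption 1, part 2 holds unchanged if*

$$
\zeta\le\frac{\delta}{1000\,m\,\log(20JT/\delta)} .
$$

The errors may be systematic and may depend on all earlier epochs. Although an error is made at each of the $T$ monitoring times, the required accuracy depends on $T$ only through its logarithm. The theorem does not say how many units are needed to reach this accuracy. That depends on the regression model and on how well the histories are covered.

## 4 Retraining without randomisation

In a high-stakes setting it may be unacceptable to randomise an alarm, or to withhold one that the previous system would have sent. We consider this restriction in the single-alarm model with known $\varepsilon$ and exact regressions.

A deterministic DSS is then described by its first alarm time $\sigma\in\{1,\dots,T+1\}$, where $T+1$ means no alarm. Let $\sigma_0=T+1$. Call a rule *conservative* if $\sigma_j\le\sigma_{j-1}$ for all $j$, and if its decision to add an alarm at a time $t<\sigma_{j-1}$ is a fixed function of $j$, $t$ and

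$$
\bigl(\varepsilon(H_s),\hat Y_0(H_s),\dots,\hat Y_{j-1}(H_s)\bigr)_{s\le t}.
$$

Such a rule evaluates each regression only at histories that occur, without an alarm, in the epoch in which it was fitted. It needs no overlap between alarmed and unalarmed units.

For a budget of $k$ retrainings, consider the margins $\mu_j=1-j/(k+1)$ and the rule

$$
\sigma_j=\min\Bigl(\{\sigma_{j-1}\}\cup\bigl\{t<\sigma_{j-1}:\hat Y_{j-1}(H_t)>\varepsilon(H_t)+\mu_j\bigr\}\Bigr),\qquad j=1,\dots,k. \tag{5}
$$

**Theorem 4.** *In every single-alarm model with known $\varepsilon$, whatever the horizon, all retraining effects of (5) are non-positive and $\sigma_k$ has regret at most $1/(k+1)$. Conversely, for every $T>k$ and every conservative rule, there is a single-alarm model with horizon $T$ in which $\sigma_k$ has regret at least $1/T$.*

Taking $T=k+1$ shows that the minimax regret over all horizons is exactly $1/(k+1)$. To guarantee regret below $1/T$, a conservative rule needs at least $T$ retrainings, whereas odds retraining needs $O(\log^3(2T))$.

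**Example 1 (continued).** Let $T=3$ and $k=2$. With margin $2/3$, the first update alarms only at $t=3$, and the risk drops to 0. The margin is then lowered to $1/3$. The baseline predictor would now add a premature alarm at $t=2$. The naively retrained predictor equals 0 there, so (5) keeps the optimal system.

## 5 Discussion

We have shown that, when optimal alarms are sparse, regressions on performatively biased outcomes lead monotonically to a near-optimal DSS in few epochs. The agent's actions and their confounders need not be measured.

This is consistent with the non-identifiability results of Boeken et al. (2024). Odds retraining gives each message a small positive probability, so in principle one epoch already identifies the transition kernels. The content of Theorem 1 is that these kernels need not be estimated, and that the $T$ nested regressions of backward induction can be replaced by a few regressions of the observed outcome.

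Several limitations remain. The constants are not optimised, and the bound improves on $T$ only for long horizons. We have not shown that the logarithmic factors are necessary. Uniform accuracy is demanding at rarely observed histories, and a guarantee under mean squared error would be useful. Finally, the model excludes drift between epochs, including agents who gradually change how much they trust the DSS.

## Appendix A: Relation to existing literature

### A.1 Online learning and policy optimisation

The factor $1+\beta g$ in (2) is that of the Prod algorithm (Cesa-Bianchi et al., 2007). Fixing the weight of one distinguished expert, so as to have almost no regret against it, is due to Even-Dar et al. (2008) and Sani et al. (2014). Here that expert is silence. Running a learner at each state and adding up the regrets goes back to Even-Dar et al. (2009), and rests on the performance difference identity of Kakade and Langford (2002). Geometrically growing step sizes are used by Xiao (2022).

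The usual analysis of Prod needs small steps at all states and pays for the sum of their squares. Our steps become very large at histories where an alarm is clearly suboptimal. Step 1 below shows that the odds have reached the floor before this happens. Step 3 replaces the sum of squares by the upward variation of the steps, which monotonicity controls. These two steps give the geometric rate and the linear dependence on $m$.

### A.2 Growing a stopping region

Adding states in decreasing order of their gain is the idea behind the computation of Gittins indices by Varaiya et al. (1985). Egami and Koike (2026) study an iteration on stopping regions that uses the same gap as (5). Theorem 4 gives the exact trade-off between regret and the number of updates in the conservative class.

## Appendix B: Proofs

We use the following identity. For any $\theta,\theta'$ and any history $h$ at time $t$,

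$$
\hat Y_\theta(h)-\hat Y_{\theta'}(h)=\mathbb E_{\theta'}\Bigl[\sum_{s=t}^T g_\theta(H_s,M_s)\Bigm| H_t=h\Bigr]. \tag{6}
$$

Indeed, $g_\theta(H_s,M_s)=\hat Y_\theta(H_s)-\mathbb E[\hat Y_\theta(H_{s+1})\mid H_s,M_s]$. The sum telescopes in expectation, and $\hat Y_\theta(H_{T+1})=Y$.

**Proof of Proposition 1.** Part 1 is Example 1.

For part 2, take constant features and let $Y=1$ if there is no alarm. Let $\varepsilon_t=\frac12+\frac t{4T}$ for $t<T$, and $\varepsilon_T=0$. The optimal risk is 0, and $\theta_0$ has regret 1.

We claim that for $1\le k<T$, the system $\theta_k$ alarms at the times $\{1,\dots,T-k\}\cup\{T\}$. This holds for $k=1$. If it holds for $k$, the risk of staying silent at time $t$ is $\varepsilon_{t+1}>\varepsilon_t$ for $t<T-k$, is 0 for $T-k\le t<T$, and is 1 for $t=T$. This gives the claim for $k+1$. Each of these systems alarms at time 1, so its regret is $\varepsilon_1>1/2$. ∎

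**Proof of Theorems 1 and 3.** Theorem 1 is the case $\zeta=0$ of Theorem 3. Since $|\hat g_k-g_k|\le2\zeta$, definition (4) gives

$$
\tilde g_k\text{ lies between }0\text{ and }g_k,\qquad |\tilde g_k-g_k|\le4\zeta. \tag{7}
$$

*Part 1.* We have $o_k\ge\omega$. By (2) and (7), it follows that $(o_{k+1}-o_k)g_k\ge0$ at every $(h,a)$ with $a\ge1$. By (3),

$$
\sum_{a\ge0}\pi_{k+1}(a\mid h)\,g_k(h,a)=\frac{\sum_{a\ge1}\bigl(o_{k+1}(h,a)-o_k(h,a)\bigr)g_k(h,a)}{1+O_{k+1}(h)}\ge0 .
$$

Now (6) gives $\hat Y_{k+1}\le\hat Y_k$. Hence also $Q_{k+1}\le Q_k$ and $\rho(\theta_{k+1},\theta_k)\le0$.

The system $\theta_0$ sends any alarm with probability at most $JT\omega=\delta/20$. If it sends none, the outcome in (1) is the same as under $D=0$. So $\tau(\theta_k)\le\tau(\theta_0)\le\delta/20$.

*Part 2.* Boundedness of the outcome will be used only through the following property:

(B) For each $h$, the numbers $V(h)$, $Q^*(h,a)$, $\hat Y_k(h)$ and $Q_k(h,a)$, over all $a$ and $k$, lie in one interval of length 1.

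Let $K$ be the least integer with $(1+\alpha)^K\ge3/\delta$. Put $b=\beta_0=1/(30r)$ and $\Lambda_k=\sum_{j<k}\beta_j$. We have $\ell>2$, $r>1$, $b<1/30$ and $\alpha<1/360$. Using $\log(1+\alpha)\ge\alpha/(1+\alpha)$, we obtain

$$
\alpha K\le1.1\,r,\qquad (1+\alpha)^K\le\frac4\delta,\qquad
\Lambda_k=6m\ell\bigl((1+\alpha)^k-1\bigr),\qquad \Lambda_K\le\frac{24m\ell}\delta,\qquad 4\zeta\Lambda_K\le\frac1{10}. \tag{8}
$$

In particular, $K\le200m\ell r^2$.

Let $e_k=\sup_h(\hat Y_k(h)-V(h))$, which lies in $[0,1]$ and is non-increasing. Let $z_k=\log(o_k/\omega)\ge0$. We prove by induction that, for $k\le K$,

$$
e_k\le3(1+\alpha)^{-k}\qquad\text{and}\qquad z_k(h,a)\le3\ell\quad\text{for all }h\text{ and }a\ge1. \tag{9}
$$

This suffices, since $e_k\le e_K\le\delta$ for $k\ge K$. The case $k=0$ is immediate. Fix $k<K$ and assume (9) for all indices $j\le k$.

For a pair $(h,a)$ with $a\ge1$, write

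$$
\Delta=Q^*(h,a)-V(h),\qquad u_j=\hat Y_j(h)-V(h),\qquad q_j=Q_j(h,a)-Q^*(h,a),\qquad s_j=\beta_j\tilde g_j(h,a).
$$

Then $\Delta\in[0,1]$ and $g_j=u_j-q_j-\Delta$. Both $u_j$ and $q_j$ lie in $[0,e_j]$ and are non-increasing in $j$. For $j\le k$ we have $\beta_je_j\le3b$ and $4\zeta\beta_j\le b/100$. Therefore

$$
|s_j+\beta_j\Delta|\le3.01\,b\le\tfrac19 . \tag{10}
$$

*Step 1: if $j\le k$ and $s_j<-1/2$, then $o_j=\omega$.*

By (10), $\beta_j\Delta>7/18$. Since $\Delta\le1$, this implies $(1+\alpha)^j>11$. Let $n=\lceil15\ell\rceil\le16\ell$. Then $(1+\alpha)^n\le e^{16/180}<1.1$, so $j>n$. For $j-n\le i<j$, (10) gives

$$
s_i\le-\frac{7}{18\cdot1.1}+\frac19<-\frac15 .
$$

Thus $z_{i+1}\le(z_i-1/5)^+$ for these $i$. As $z_{j-n}\le3\ell\le n/5$, we conclude that $z_j=0$.

*Step 2: comparison with silence.*

For $j\le k$ we claim that

$$
o_{j+1}\le o_j(1+s_j)+\omega\beta_j .
$$

If $s_j\ge-1/2$, then $o_j(1+s_j)\ge\omega(1+s_j)$. If $s_j<-1/2$, the same holds with equality by Step 1. Since $|s_j|\le\beta_j$, the right-hand side of the claim is at least $\omega$. It therefore dominates both terms of the maximum in (2).

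Summing over $a\ge1$ and using (3) and (7), we get

$$
O_{j+1}(h)\le(1+4\zeta\beta_j)\,O_j(h)+\beta_j\bigl(J\omega-g_j(h,0)\bigr).
$$

Define

$$
\kappa_j=\prod_{i<j}(1+4\zeta\beta_i)^{-1},\qquad w_j=\kappa_{j+1}\beta_j,\qquad W=\sum_{j\le k}w_j .
$$

These numbers do not depend on $h$. By (8), $0.9\le\kappa_j\le1$ for $j\le K$, so $0.9\,\Lambda_{k+1}\le W\le\Lambda_K$. Multiplying the recursion by $\kappa_{j+1}$ and summing gives

$$
\kappa_{k+1}O_{k+1}(h)+\sum_{j\le k}w_j\,g_j(h,0)\le J\omega(1+W). \tag{11}
$$

Since $g_j(h,0)\ge-1$ and $J\omega\le1/20$, it follows that

$$
O_{k+1}(h)\le\frac{0.05+1.05\,\Lambda_K}{0.9}\le\frac{29m\ell}\delta\le\frac{29}{20}\,\ell e^\ell\le e^{2\ell},
$$

where we used $m\le T$. Hence $z_{k+1}\le3\ell$, which is the second half of (9).

*Step 3: comparison with an alarm.* We show that for every $h$ and $a\ge1$,

$$
\sum_{j\le k}w_j\,g_j(h,a)\le4.6\,\ell. \tag{12}
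$$

For $s\ge-1/2$, let $\psi(s)=\int_0^1(1+s)^v\,dv$. Then $\psi>0$, $\psi(0)=1$ and $\psi(s)\log(1+s)=s$. Differentiating under the integral gives $0\le\psi'\le1$. Put

$$
c_j=\kappa_{j+1}\,\psi\bigl(\max\{s_j,-\tfrac12\}\bigr).
$$

If $s_j\ge-1/2$, then $z_{j+1}-z_j\ge\log(1+s_j)$. Otherwise $s_j<0$ and $z_j=z_{j+1}=0$ by Step 1. In both cases $\kappa_{j+1}s_j\le c_j(z_{j+1}-z_j)$.

The numbers $y_j=3\ell-z_j$ lie in $[0,3\ell]$ for $j\le k+1$. Summation by parts gives

$$
\sum_{j\le k}\kappa_{j+1}s_j\le c_0y_0+\sum_{j=1}^k(c_j-c_{j-1})y_j-c_ky_{k+1}
\le3\ell\Bigl(c_0+\sum_{j=1}^k(c_j-c_{j-1})^+\Bigr). \tag{13}
$$

Here $c_0\le1+b$. Moreover $(c_j-c_{j-1})^+\le(s_j-s_{j-1})^+$, because $\kappa_j$ is non-increasing and at most 1, and $\psi$ is non-decreasing and 1-Lipschitz.

It remains to bound the upward variation of $s_j$. Since $g_j\le u_j\le e_j$ and $u_j\le u_{j-1}$,

$$
\beta_jg_j-\beta_{j-1}g_{j-1}=\alpha\beta_{j-1}g_j+\beta_{j-1}(g_j-g_{j-1})\le3b\alpha+\beta_{j-1}(q_{j-1}-q_j).
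$$

The right-hand side is non-negative. Summing by parts once more,

$$
\sum_{j=1}^k\beta_{j-1}(q_{j-1}-q_j)\le\beta_0q_0+\sum_{j=1}^{k-1}\alpha\beta_{j-1}q_j\le b+3b\alpha K .
$$

By (7), $|s_j-\beta_jg_j|\le4\zeta\beta_j$. Together with (8), these bounds give

$$
c_0+\sum_{j=1}^k(s_j-s_{j-1})^+\le1+2b+6b\alpha K+8\zeta\Lambda_K\le1+\tfrac1{15}+0.22+0.2\le1.5 .
$$

By (13), $\sum_{j\le k}w_jg_j\le4.5\,\ell+4\zeta\Lambda_K\le4.6\,\ell$. This proves (12).

*Step 4: following an optimal DSS.*

Apply (6) with $\theta=\theta_j$ and with $\theta'$ the optimal DSS of Assumption 1. Multiply by $w_j$ and sum over $j\le k$. By (11), each silent time contributes at most $J\omega(1+W)$, and there are at most $T$ such times. By (12), each alarm contributes at most $4.6\ell$, and there are at most $m$ alarms in expectation. Since $\hat Y_{k+1}\le\hat Y_j$, we obtain for every $h$

$$
W\bigl(\hat Y_{k+1}(h)-V(h)\bigr)\le\sum_{j\le k}w_j\bigl(\hat Y_j(h)-V(h)\bigr)\le\frac\delta{20}(1+W)+4.6\,m\ell\le\frac{\delta}{20}W+5m\ell .
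$$

By (8), $W\ge5.4\,m\ell\bigl((1+\alpha)^{k+1}-1\bigr)$. Hence

$$
\bigl((1+\alpha)^{k+1}-1\bigr)\bigl(e_{k+1}-\delta/20\bigr)\le1 .
$$

Adding the inequality $e_{k+1}-\delta/20\le1$ and using $(1+\alpha)^{k+1}\le4/\delta$ yields

$$
e_{k+1}\le2(1+\alpha)^{-(k+1)}+\frac\delta{20}\le3(1+\alpha)^{-(k+1)} .
$$

This completes the induction. ∎

**Proof of Corollary 1.** The monotonicity argument in part 1 does not use the range of the outcome. It therefore suffices to verify (B) and Assumption 1 for the outcome $(Y+cN)/3$.

Let $h$ contain $n$ alarms. All numbers in (B) are at least $cn/3$. By monotonicity, they are at most

$$
\max_aQ_0(h,a)\le\tfrac13\bigl(1+cn+c+cJT\omega\bigr)\le\tfrac{cn}3+1 .
$$

This proves (B).

Staying silent from $h$ onwards shows that $V(h)\le(1+cn)/3$. An optimal DSS that sends $n'$ further alarms in expectation has $V(h)\ge c(n+n')/3$. Hence $n'\le1/c$, and clearly $n'\le T$. ∎

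**Proof of Theorem 2.** Divide time into $m$ blocks of length $m$. A model of *level $i$* occupies the last $i$ blocks. Its *trace* is the sequence of its expected outcomes in epochs $0,1,\dots$ under the given rule. Since the rule is local, the trace is unchanged when the model is used as a continuation of a larger model whose features announce that it has been entered.

We construct models $G_i$ and $B_i$ of level $i$ with two properties:

- their traces agree in all epochs $k<i$;
- the optimal risk is 0 in $G_i$ and at least $(1-\frac1{m+1})^i$ in $B_i$.

Let $G_0$ have $Y=0$ and $B_0$ have $Y=1$. Suppose that $G_i$ and $B_i$ are given. For $n\in\{1,\dots,m+1\}$, define a model $G^{(n)}$ of level $i+1$ as follows. In its first block the features are constant. If the first alarm of that block occurs at its $n$-th step, the model continues as $G_i$, and otherwise as $B_i$. Here $n=m+1$ stands for no alarm in the block. The continuation is announced at the end of the block.

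In an epoch $k<i$, every value of $Q_k$ in the first block equals the common $k$-th entry of the two traces. By locality, the message probabilities in this block in epoch $i$ do not depend on $n$. Choose $n$ so that the corresponding first alarm time has probability $p\le1/(m+1)$ in epoch $i$, and put $G_{i+1}=G^{(n)}$.

In $B_{i+1}$, the messages of the first block have no effect. The model continues as $G_i$ with probability $p$ and as $B_i$ otherwise, and the continuation is again announced.

The traces of $G_{i+1}$ and $B_{i+1}$ agree for $k<i$. They also agree for $k=i$, where both are the same mixture of the traces of $G_i$ and $B_i$. The optimal risk of $G_{i+1}$ is 0, and that of $B_{i+1}$ is $1-p$ times that of $B_i$. This completes the construction.

In $G_m$ only the first alarm of each block can matter, so Assumption 1 holds. For $k<m$, the regret in $G_m$ equals the expected outcome in $B_m$. The latter is at least $(1-\frac1{m+1})^m>1/e$. ∎

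**Proof of Theorem 4.** *Upper bound.* Work with the trajectory under $D=0$, and let $\mathcal F_t$ be generated by $H_t$. Put $Z_t=\varepsilon(H_t)$ for $t\le T$ and $Z_{T+1}=Y$. A system with first alarm time $\sigma$ has risk $\mathbb E[Z_\sigma]$. The process $V_t=V(H_t)$ satisfies

$$
V_{T+1}=Z_{T+1},\qquad V_t=\min\{Z_t,\mathbb E[V_{t+1}\mid\mathcal F_t]\}.
$$

The martingale $U_{j,t}=\mathbb E[Z_{\sigma_j}\mid\mathcal F_t]$ equals $\hat Y_j(H_t)$ on $\{t\le\sigma_j\}$.

Let $\eta=1/(k+1)$. We prove for $j=0,\dots,k$ that

- (a) $U_{j,t}-Z_t\le\mu_j$ on $\{t<\sigma_j\}$;
- (b) $Z_{\sigma_j}-V_{\sigma_j}\le\eta$;
- (c) $U_{j,t}-V_t\le\mu_j$ on $\{t\le\sigma_j\}$.

First, (a) and (b) imply (c). Let $\sigma^*$ be the first $s\ge t$ with $V_s=Z_s$. Both $U_j$ and $V$ are martingales from time $t$ until $\sigma^*\wedge\sigma_j$. At that time their difference is at most $\mu_j$ by (a) if $\sigma^*<\sigma_j$, and at most $\eta\le\mu_j$ by (b) otherwise. Optional stopping gives (c).

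For $j=0$, (a) and (b) hold because $\mu_0=1$ and $\sigma_0=T+1$. Suppose that they hold for some $j<k$. By (5), $Z_{\sigma_{j+1}}\le U_{j,\sigma_{j+1}}$. Optional stopping gives $U_{j+1,t}\le U_{j,t}$ on $\{t\le\sigma_{j+1}\}$, so the retraining effect is non-positive.

On $\{t<\sigma_{j+1}\}$ we also have $U_{j,t}\le Z_t+\mu_{j+1}$, which proves (a) for $j+1$. If $\sigma_{j+1}=\sigma_j$, then (b) is inherited. If $\sigma_{j+1}=t<\sigma_j$, then (5) and (c) give

$$
Z_t-V_t<U_{j,t}-\mu_{j+1}-V_t\le\mu_j-\mu_{j+1}=\eta .
$$

This proves (b) for $j+1$. Finally, (c) with $j=k$ and $t=1$ bounds the regret by $\mu_k=1/(k+1)$.

*Lower bound.* For $n\in\{1,\dots,T\}$, consider the model with constant features, outcome 1 without an alarm, $\varepsilon_t=1-t/T$ for $t\le n$, and $\varepsilon_t=1$ for $t>n$. Every first alarm time other than $n$ has regret at least $1/T$.

For $j=1,\dots,k$, let $t_j$ be the first time at which the rule would add an alarm in epoch $j$ if it saw $\varepsilon_s=1-s/T$ and all predictions equal to 1. Put $t_j=T+1$ if there is no such time. Since $T>k$, we can choose $n\notin\{t_1,\dots,t_k\}$.

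In model $n$, as long as no deployed system alarms by time $n$, all predictions up to that time equal 1. The inputs up to time $n$ are then exactly those used to define $t_j$. If every $t_j$ exceeds $n$, it follows that $\sigma_k>n$. Otherwise, let $j$ be the first epoch with $t_j<n$. Then $\sigma_k\le\sigma_j=t_j<n$. In both cases $\sigma_k\ne n$, and the regret is at least $1/T$. ∎
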